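# Model Drift in Federated Learning over Satellite Constellations: Sharper Convergence Bounds, Path Covers, and Minimax Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fed-Span (Nadimi et al., 2025) is a hierarchical federated learning method for satellites whose datasets change over time. Its non-convex convergence theorem charges the sum of all round-to-round drifts of the loss, even when they cancel. We replace this sum by the *net drift*, the excess of the current loss over a moving average of earlier losses. The new bound holds for the same algorithm under weaker assumptions, and at any constant effective step size it is never larger than the old one. It yields the minimax rate, up to an absolute constant, for every modulus of continuity of the drift. For example, if the loss rises by at most $\delta\tau^\alpha$ over $\tau$ rounds, the optimal error floor has order $\delta^{1/(1+\alpha)}$, whereas earlier bounds give $\delta^{1/2}$. We then treat an arbitrary drift metric on $K$ rounds, which includes periodic orbits. The minimax error equals the cost of a cheapest path cover of the rounds, up to a constant factor for exact gradients and up to $O(\log^2K)$ for stochastic gradients.**

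***Index Terms*—Hierarchical federated learning, Model drift, Non-convex optimization, Minimax lower bounds, Path cover.**

## I. Introduction

In federated learning (FedL) [2], devices train a shared model without exchanging their data. Nadimi et al. [1] adapted FedL to low Earth orbit satellites. Their method, Fed-Span, groups the satellites into virtual constellations (VCs) and aggregates models along spanning trees, first within each VC and then globally.

Satellites keep collecting data, so the global loss $F^{(k)}$ depends on the round $k$. The main theorem of [1] bounds the average of $\mathbb E\|\nabla F^{(k)}(\omega^{(k)})\|^2$, where $\omega^{(k)}$ is the model dispatched in round $k$. We sharpen this theorem and determine how much error drift must cause.

### A. Motivation and Dimensions of Innovation

*1) Motivation and Related Work:* For static data, Wang et al. [3] showed that heterogeneity inside a cluster is multiplied only by the local aggregation period. Fang et al. [4] removed the dependence on heterogeneity by gradient correction. Neither analysis allows the losses to change.

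For changing data, the bounds in [1], [5] contain the sum of consecutive drifts divided by the step size. This sum is a one-sided form of the variation budget of Besbes et al. [6]. The closest optimality result is due to Guan et al. [7]. They bound the same gradient criterion for a single learner in terms of such a budget, and show that online SGD is optimal in their oracle model. A budget, however, cannot distinguish a steady trend from fluctuations that cancel. This raises a first question: *Which part of the drift does Fed-Span actually pay for?*

Finer descriptions of drift have been used to choose look-back windows for risk minimization [8], [9], including client-specific windows in FedL [10]. In non-convex online learning, Hazan et al. [11] and Aydore et al. [12] average past losses, but they use the average to redefine the performance criterion. For cyclic convex losses, Eichner et al. [13] keep one model for each block of the cycle. These works do not give the best attainable gradient norm of the current non-convex loss. Our second question is therefore: *Given a drift bound for every pair of rounds, what is the smallest error that any method can guarantee?*

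*2) Dimensions of Innovation:* Our answers rest on two ideas.

**(Dimension 1) A Moving Average as Lyapunov Function:** We keep the criterion of [1] and use a moving average of the losses only inside the proof. Where the gradients of the average and of the current loss disagree, updating the average releases enough potential to pay for the disagreement.

**(Dimension 2) A Graph on the Rounds:** The sum of consecutive drifts is the length of the path that visits all rounds in order. When datasets recur, several paths can be much shorter in total. We prove that this saving is nearly all that any method can obtain.

### B. Overview and Summary of Contributions

- We prove a new convergence bound for the unmodified Fed-Span (Theorem 1). It implies the bound of [1] at constant effective step size (Corollary 1), and its drift term can be smaller by an unbounded factor. It also removes the requirement of [1] that the additive intra-VC dissimilarity be zero.
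- We determine the minimax rate for every drift modulus, up to an absolute constant (Theorem 2). The lower bound covers all randomized methods. It gives a necessary and sufficient drift condition for the rate $O(1/\sqrt K)$.
- We characterize the minimax error for every drift metric by a path cover problem (Theorem 3). The characterization is tight up to a constant without noise and up to $O(\log^2K)$ in general.

## II. System Model and Design Consideration

This section recalls the parts of Fed-Span that affect convergence.

### A. Virtual Constellations and ML Formulation

The global rounds are $\mathcal K=\{0,\dots,K-1\}$. In each round, the $N$ satellites are partitioned into VCs $\mathcal N_c$. Let $D_n$, $D_c$ and $D$ be the dataset sizes of satellite $n$, of VC $c$ and of the constellation. Put $a_n=D_n/D_c$ for $n\in\mathcal N_c$, and $b_c=D_c/D$. The local losses $F_n^{(k)}$ define

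$$F_c^{(k)}=\sum_{n\in\mathcal N_c}a_nF_n^{(k)},\qquad F^{(k)}=\sum_cb_cF_c^{(k)}.$$

The losses, partition, weights and training parameters are deterministic. All may depend on $k$, although we often omit this index.

### B. Fed-Span Operations

The trees of [1] compute exact weighted sums, so round $k$ acts as follows. Every satellite starts from $\omega^{(k)}$ and performs $L$ local rounds. In each of them, a satellite of VC $c$ takes $e_c$ SGD steps of size $\eta_k$. Between local rounds, the models of a VC are averaged with weights $a_n$. If $\omega_n$ is the final model of satellite $n$ and $H_c=Le_c$, the root computes

$$\omega^{(k+1)}=\omega^{(k)}-\Xi\sum_c\frac{b_c}{H_c}\sum_{n\in\mathcal N_c}a_n\big(\omega^{(k)}-\omega_n\big).\tag{1}$$

In [1], the boosting coefficient is $\Xi=\sum_cb_cH_c$, as in FedNova [14]. We allow any $\Xi>0$ and call $\gamma_k=\eta_k\Xi$ the *effective step size*.

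## III. ML Convergence Analysis of Fed-Span

We state the assumptions, define the net drift, and then give the convergence bound.

**Assumption 1** (Smoothness and Sampling Noise). Each $\nabla F_n^{(k)}$ is $\beta$-Lipschitz, and each $F^{(k)}$ is bounded below. Satellites sample independently. Given all earlier samples, a stochastic gradient of satellite $n$ in local round $\ell$ is unbiased and has variance at most $s_{n,\ell}^2$.

We write $\bar s_n^2=\frac1L\sum_\ell s_{n,\ell}^2$. The mini-batch model of [1, Lemma 1] is, in its notation, the case $s_{n,\ell}^2=2\Theta^2\sigma_n^2(1-\varsigma_n^{(k,\ell)})/(\varsigma_n^{(k,\ell)}D_n)$.

**Assumption 2** (Dissimilarity inside and across VCs). There are constants $\zeta^{\mathsf{Loc}}_{c,1},\zeta^{\mathsf{Glob}}_1\ge1$ and $\zeta^{\mathsf{Loc}}_{c,2},\zeta^{\mathsf{Glob}}_2\ge0$ such that, at every point and in every round,

$$\sum_{n\in\mathcal N_c}a_n\|\nabla F_n\|^2\le\zeta^{\mathsf{Loc}}_{c,1}\|\nabla F_c\|^2+\zeta^{\mathsf{Loc}}_{c,2},\qquad\sum_cb_c\|\nabla F_c\|^2\le\zeta^{\mathsf{Glob}}_1\|\nabla F\|^2+\zeta^{\mathsf{Glob}}_2 .$$

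In [1], drift enters through the pointwise inequality $F^{(k)}\le F^{(k-1)}+\delta_k$. Here $\delta_k=\Omega^{(k)}\Delta^{(k)}$ is the idle time multiplied by the drift rate. With our indexing of the rounds, the initial gap and the drift together contribute

$$V^{\mathsf{old}}=F^{(0)}(\omega^{(0)})-\inf F^{(K-1)}+\sum_{k=1}^{K-1}\delta_k .$$

**Definition 1** (Net Drift). Let $p_k=2\beta\gamma_k\in(0,1]$. Set $G^{(-1)}=F^{(0)}$ and $G^{(k)}=(1-p_k)G^{(k-1)}+p_kF^{(k)}$. The net drift of round $k$, assumed finite, is

$$\rho_k=\sup_\omega\big[F^{(k)}(\omega)-G^{(k-1)}(\omega)\big].$$

We also set $V=F^{(0)}(\omega^{(0)})-\inf G^{(K-1)}+\sum_{k\in\mathcal K}p_k\rho_k$.

Let $T_p$ be a geometric random variable on $\{1,2,\dots\}$ with mean $1/p$, and let $x_+=\max\{x,0\}$.

**Proposition 1** (Bounding the Net Drift).

(a) If $F^{(k)}\le F^{(k-1)}+\delta_k$ for all $k\ge1$, then $V\le V^{\mathsf{old}}$.

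(b) If $p_k\equiv p$ and $F^{(k)}\le F^{(j)}+d(j,k)$ for all $j<k$, then $\rho_0=0$ and $\rho_k\le\mathbb E\,d\big((k-T_p)_+,k\big)$ for $k\ge1$.

*Proof.* See Appendix B. ∎

The bound uses three further quantities, evaluated with the parameters of round $k$:

$$R_k=\max_c\big[H_c(H_c-1)+e_c(e_c-1)(\zeta^{\mathsf{Loc}}_{c,1}-1)\big],\qquad S_k=\sum_c\frac{b_c^2}{H_c}\sum_{n\in\mathcal N_c}a_n^2\bar s_n^2,$$

$$E_k=\eta_k^2\beta^2\Big[R_k\zeta_2^{\mathsf{Glob}}+\sum_cb_ce_c(e_c-1)\zeta^{\mathsf{Loc}}_{c,2}+3\sum_cb_c\sum_{n\in\mathcal N_c}a_n\Big(\frac{e_c-1}2+a_n(L-1)e_c\Big)\bar s_n^2\Big].$$

Here $S_k$ bounds the variance of the aggregated sampling noise, and $E_k$ is the error caused by local training.

**Theorem 1** (Convergence of Fed-Span under Net Drift). *Let Assumptions 1 and 2 hold. Suppose that $\beta\gamma_k\le\frac12$ and $\eta_k^2\beta^2R_k\zeta_1^{\mathsf{Glob}}\le\lambda\le\frac14$ for all $k$. Then*

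$$(1-\lambda)\sum_{k\in\mathcal K}\gamma_k\,\mathbb E\|\nabla F^{(k)}(\omega^{(k)})\|^2\le2V+\sum_{k\in\mathcal K}\gamma_k\big(2\beta\gamma_kS_k+E_k\big).\tag{2}$$

*In particular, if $\gamma_k\equiv\gamma$, then*

$$\frac{1-\lambda}K\sum_{k}\mathbb E\|\nabla F^{(k)}(\omega^{(k)})\|^2\le\underbrace{\frac{2\big(F^{(0)}(\omega^{(0)})-\inf G^{(K-1)}\big)}{\gamma K}}_{(a)}+\frac1K\sum_k\Big[\underbrace{4\beta\rho_k}_{(b)}+\underbrace{2\beta\gamma S_k}_{(c)}+\underbrace{E_k}_{(d)}\Big].\tag{3}$$

*Proof.* See Appendix A. ∎

**Remark 1** (Interpretation of Theorem 1). Term (b) replaces the term $2\delta_k/\gamma$ of [1]. By Proposition 1(b), it measures the net change of the loss over about $1/(2\beta\gamma)$ rounds. The algorithm needs no knowledge of the drift to obtain this gain.

In term (d), the intra-VC constants are multiplied by about $e_c^2$, compared with $L^2e_c^2$ in [1]. The part of the noise that grows with $L$ gains the factor $a_n$. For static data with additive dissimilarity, these two effects are due to [3], and we claim no better order in that case.

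For comparison, suppose that $\gamma_k\equiv\gamma$. Let $\hat\zeta=\max_c\zeta^{\mathsf{Loc}}_{c,1}$, $e_{\max}=\max_ce_c$ and $Q_k=L(L-1)e_{\max}^2+e_{\max}(e_{\max}-1)$. Theorem 1 of [1] assumes

$$\zeta^{\mathsf{Loc}}_{c,2}=0,\qquad\beta\gamma\le\tfrac12,\qquad8\eta_k^2\beta^2Q_k\big(\zeta_1^{\mathsf{Glob}}\hat\zeta+\Lambda\big)\le\Lambda<1,\tag{4}$$

and concludes that

$$\frac{1-\Lambda}K\sum_k\mathbb E\|\nabla F^{(k)}(\omega^{(k)})\|^2\le\frac{2V^{\mathsf{old}}}{\gamma K}+\frac1K\sum_k\big(2\beta\gamma S_k+E_k^{\mathsf{old}}\big),\tag{5}$$

where $E_k^{\mathsf{old}}=\eta_k^2\beta^2\big[16Q_k\hat\zeta\zeta_2^{\mathsf{Glob}}+8\sum_cb_c(H_c-1)\sum_{n\in\mathcal N_c}a_n\bar s_n^2\big]$.

**Corollary 1** (Comparison with [1]). *Under (4), Theorem 1 applies with $\lambda=\Lambda/4$. Moreover, $V\le V^{\mathsf{old}}$ and $E_k\le\frac38E_k^{\mathsf{old}}$. Hence (3) implies (5).*

*Proof.* See Appendix B. ∎

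**Remark 2** (Varying Step Sizes). The bound of [1] is also stated for varying $\gamma_k$, without weights. In that generality it needs a correction such as the weights in (2). Take identical static quadratic losses of curvature $\beta$, let $L=e_c=1$, and start at the minimizer. Make one noisy step of size $1/(2\beta)$, followed by full-batch steps of size $1/(2\beta K)$. The average squared gradient stays bounded away from zero, while the stated bound is $O(1/K)$.

A *drift modulus* is a nondecreasing subadditive function $\mu$ on the nonnegative integers with $\mu(0)=0$.

**Corollary 2** (Convergence under a Drift Modulus). *Let Assumptions 1 and 2 hold and use the boosting coefficient of [1]. Let $L$, $e_c$, the noise levels and the dissimilarity constants be uniformly bounded, with $S_k\le S$. Suppose that $F^{(k)}\ge0$, $F^{(0)}(\omega^{(0)})\le\Gamma$, and $F^{(k)}\le F^{(j)}+\mu(k-j)$ for $j<k$. For every sufficiently large integer $\tau$, the choice $\gamma_k=1/(2\beta\tau)$ gives*

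$$\frac1K\sum_k\mathbb E\|\nabla F^{(k)}(\omega^{(k)})\|^2\le\frac43\Big[\frac{4\beta\Gamma\tau}K+8\beta\mu(\tau)+\frac S\tau\Big]+O(\tau^{-2}).$$

*The threshold on $\tau$ and the hidden constant depend only on the uniform bounds.*

*Proof.* See Appendix B. ∎

## IV. Optimized Operation of Fed-Span and Its Limits

We now compare Fed-Span with all other methods.

### A. Minimax Formulation

Consider a balanced constellation in which all datasets have the same size and each satellite draws $H$ stochastic gradients per round. Each gradient has variance at most $s^2$. Put $S=s^2/(NH)$.

Fix an initial model $\omega^{\mathsf{init}}$, a number $\Gamma>0$, and a pseudometric $d$ on $\mathcal K$, called the *drift metric*. An *instance* consists of losses and gradient oracles that satisfy Assumptions 1 and 2, with any fixed dissimilarity constants, and

$$F^{(k)}\ge0,\qquad F^{(k)}(\omega^{\mathsf{init}})\le\Gamma,\qquad F^{(k)}\le F^{(j)}+d(j,k)\quad(j<k).\tag{6}$$

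As in [1], only increases of the loss are restricted.

A *method* chooses $\omega^{(k)}$ from its own randomness and the replies received before round $k$. It then makes at most $NH$ adaptive queries to the oracles of round $k$. It knows $d$, and its communication and memory are unrestricted. Define

$$\mathcal M(d)=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \sum_{k\in\mathcal K}\mathbb E\|\nabla F^{(k)}(\omega^{(k)})\|^2 .$$

For the upper bounds we fix $\gamma$ and let $\eta\to0$ with $\Xi=\gamma/\eta$. Then $\lambda$ and $E_k$ in Theorem 1 tend to zero uniformly over the instances.

### B. Drift Governed by a Modulus

**Theorem 2** (Minimax Rate for Every Drift Modulus). *Let $d(j,k)=\mu(|k-j|)$ for a drift modulus $\mu$, and set*

$$\mathcal R=\min\Big\{\beta\Gamma,\ \min_{\tau\in\{1,\dots,K\}}\Big[\frac{\beta\Gamma\tau}K+\beta\mu(\tau)+\frac S\tau\Big]\Big\}.$$

*Then $2^{-12}\,\mathcal R\le\mathcal M(d)/K\le8\mathcal R$.*

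*Proof.* See Appendix C. ∎

**Remark 3** (Interpretation of Theorem 2). Fix $\beta,\Gamma,S>0$, and let $\mu$ depend on $K$. The bound $\mathcal R=O(1/\sqrt K)$ forces $\tau=\Theta(\sqrt K)$. By subadditivity, the rate $O(1/\sqrt K)$ is therefore attainable *if and only if* $\mu(\lceil\sqrt K\rceil)=O(1/\sqrt K)$.

For $\mu(\tau)=\delta\tau^\alpha$ with $0<\alpha\le1$, we obtain the following orders.

| | Bound (5) at its best step size | Theorems 1 and 2 |
|---|---|---|
| Largest $\delta$ allowing the rate $1/\sqrt K$ | $K^{-1}$ | $K^{-(1+\alpha)/2}$ |
| Error floor as $K\to\infty$, for small $\delta$ | $(\beta\delta S)^{1/2}$ | $(\beta\delta S^{\alpha})^{1/(1+\alpha)}$ |

In both rows the optimal $\tau$ is large, so Corollary 2 shows that the unmodified Fed-Span attains the last column. The columns agree only for $\alpha=1$, where the modulus carries no information beyond the consecutive drifts.

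### C. Arbitrary Drift Metrics and Path Covers

A modulus cannot express that a satellite returns to the same region. For such data we keep several models.

A *path* is a nonempty set of rounds $P=\{k_0<\dots<k_{m-1}\}$, with length $\operatorname{len}(P)=\sum_{i\ge1}d(k_{i-1},k_i)$. A *path cover* is a partition of $\mathcal K$ into paths. Given a cover, we store one model per path, initialized at $\omega^{\mathsf{init}}$. Round $k$ dispatches the model of the path containing $k$, runs as usual, and stores the result. Each path has its own effective step size $p/(2\beta)$. Theorem 1 suggests the cost

$$\operatorname{cost}(P)=\min_{0<p\le1}\Big\{\frac{\beta\Gamma}p+\sum_{i=1}^{m-1}\Big[pS+\beta\,\mathbb E\,d\big(k_{(i-T_p)_+},k_i\big)\Big]\Big\}.$$

We define two covering problems:

$$\mathcal U(d)=\min_{\text{covers}}\sum_P\operatorname{cost}(P),\qquad W(d)=\min_{\text{covers}}\sum_P\big[\Gamma+\operatorname{len}(P)\big].$$

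The second is an assignment problem. Each round either takes a distinct earlier round as its predecessor or opens a new path at price $\Gamma$.

**Theorem 3** (Path Covers Determine the Minimax Error). *For every drift metric $d$ and every $S\ge0$,*

$$\frac{\mathcal U(d)}{600\log_2^2(2K)}\le\mathcal M(d)\le4\,\mathcal U(d).$$

*If $S=0$, then $\frac14\beta W(d)\le\mathcal M(d)\le4\beta W(d)$.*

*Proof.* See Appendix D. ∎

**Remark 4** (Interpretation of Theorem 3). The sum of consecutive drifts in [1] corresponds to the cover with a single path. Suppose that the data have period $\Pi\le K$, so that $d(k,k+\Pi)=0$. Covering $\mathcal K$ by residue classes gives

$$\frac{\mathcal U(d)}K\le\frac{\beta\Gamma\Pi}K+2\sqrt{\frac{\beta\Gamma S\Pi}K}.$$

This tends to zero however large the consecutive drifts are. Training one model per class is the approach of separate chains discussed in [13]. Theorem 3 also covers approximate and irregular recurrence, and shows that no other way of sharing information across rounds gains more than $O(\log^2K)$.

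## V. Conclusion and Future Work

Fed-Span pays for the net drift of the loss over about $1/(\beta\gamma)$ rounds, and this dependence is optimal for every drift modulus. For general drift metrics, a path cover of the rounds determines the attainable error up to logarithmic factors.

We leave three questions open: (i) whether the factor $\log^2K$ in Theorem 3 can be reduced, (ii) how to choose the step sizes and the cover when $d$ is unknown, and (iii) whether Theorem 3 persists when decreases of the loss are also restricted.

## Appendix A: Proof of Theorem 1

We use a standard fact. If $h\ge0$ has a $\beta'$-Lipschitz gradient, then $0\le h(x-\nabla h(x)/\beta')\le h(x)-\|\nabla h(x)\|^2/(2\beta')$. Hence

$$\|\nabla h\|^2\le2\beta'h.\tag{7}$$

### A. Unfolding of the Aggregations

Fix a round $k$, condition on the earlier rounds, and write $\omega=\omega^{(k)}$. In VC $c$, number the SGD steps $t=0,\dots,H_c-1$. Let $x_{n,t}$ be the model of satellite $n$ before step $t$. Decompose its stochastic gradient as

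$$g_{n,t}=g^0_{n,t}+\varepsilon_{n,t}+\xi_{n,t},\qquad g^0_{n,t}=\nabla F_n(\omega),\qquad\varepsilon_{n,t}=\nabla F_n(x_{n,t})-\nabla F_n(\omega).$$

By Assumption 1, the noises $\xi_{n,t}$ have mean zero and are pairwise uncorrelated. Local aggregation preserves the weighted mean of a VC. Thus (1) becomes $\omega^{(k+1)}=\omega-\gamma(v+\bar\xi)$, where

$$v=\nabla F(\omega)+\sum_c\frac{b_c}{H_c}\sum_{t}\sum_{n\in\mathcal N_c}a_n\varepsilon_{n,t},\qquad\bar\xi=\sum_c\frac{b_c}{H_c}\sum_{t}\sum_{n\in\mathcal N_c}a_n\xi_{n,t}.$$

We have $\mathbb E\bar\xi=0$ and $\mathbb E\|\bar\xi\|^2\le S_k$.

**Lemma 1** (Error of Local Training). *$\mathbb E\|v-\nabla F(\omega)\|^2\le\lambda\|\nabla F(\omega)\|^2+E_k$.*

*Proof.* Fix a VC and write $e=e_c$ and $H=H_c$. Let $\underline t=e\lfloor t/e\rfloor$ be the first step of the local round containing $t$. For an array $y=(y_{n,t})$ of random vectors, define

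$$\|y\|_c^2=\frac1H\sum_{t,n}a_n\mathbb E\|y_{n,t}\|^2,\qquad(\mathsf Ay)_{n,t}=\sum_{t'<\underline t}\sum_{n'}a_{n'}y_{n',t'}+\sum_{\underline t\le t'<t}y_{n,t'}.$$

Then $x_{n,t}-\omega=-\eta(\mathsf Ag)_{n,t}$. The Cauchy–Schwarz and Jensen inequalities give

$$\sum_na_n\|(\mathsf Ay)_{n,t}\|^2\le t\sum_{t'<t}\sum_na_n\|y_{n,t'}\|^2,$$

so $\|\mathsf Ay\|_c^2\le\frac12H(H-1)\|y\|_c^2$. The step size condition implies $\eta^2\beta^2H(H-1)\le\frac14$. By smoothness,

$$\|\varepsilon\|_c\le\eta\beta\|\mathsf Ag\|_c\le\eta\beta\|\mathsf A(g^0+\xi)\|_c+8^{-1/2}\|\varepsilon\|_c .$$

All these norms are finite, by induction on $t$. The array $g^0$ is deterministic, $\xi$ has mean zero, and $(1-8^{-1/2})^{-2}<3$. Therefore

$$\|\varepsilon\|_c^2\le3\eta^2\beta^2\big(\|\mathsf Ag^0\|_c^2+\|\mathsf A\xi\|_c^2\big).\tag{8}$$

With gradients evaluated at $\omega$, we have $(\mathsf Ag^0)_{n,t}=t\nabla F_c+(t-\underline t)(\nabla F_n-\nabla F_c)$. The cross term vanishes after averaging over $n$. Since $\frac1H\sum_{t<H}t^2\le\frac13H(H-1)$, and likewise for $e$, Assumption 2 gives

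$$3\|\mathsf Ag^0\|_c^2\le H(H-1)\|\nabla F_c\|^2+e(e-1)\sum_na_n\|\nabla F_n-\nabla F_c\|^2\le R_k\|\nabla F_c\|^2+e(e-1)\zeta^{\mathsf{Loc}}_{c,2}.$$

The two sums in $(\mathsf A\xi)_{n,t}$ are uncorrelated. The first vanishes for $t<e$, and otherwise has second moment at most $H\sum_{n'}a_{n'}^2\bar s_{n'}^2$. The second has second moment at most $(t-\underline t)s_{n,\ell}^2$, where $\ell$ is the local round containing $t$. Hence

$$\|\mathsf A\xi\|_c^2\le\sum_na_n\Big(a_n(H-e)+\frac{e-1}2\Big)\bar s_n^2 .$$

By Jensen's inequality, $\mathbb E\|v-\nabla F(\omega)\|^2\le\sum_cb_c\|\varepsilon\|_c^2$. Substitute (8) and the last two estimates, and then apply the inter-VC inequality of Assumption 2. ∎

### B. Main Convergence Analysis

Write $p=2\beta\gamma$ and $y=\nabla F^{(k)}(\omega)$. The function $h=G^{(k-1)}+\rho_k-F^{(k)}$ is nonnegative and has a $2\beta$-Lipschitz gradient. Put $z=\nabla h(\omega)$. By (7), $h(\omega)\ge\|z\|^2/(4\beta)$. Consequently,

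$$G^{(k)}(\omega)=G^{(k-1)}(\omega)+p\rho_k-p\,h(\omega)\le G^{(k-1)}(\omega)+p\rho_k-\frac\gamma2\|z\|^2.\tag{9}$$

The function $G^{(k)}$ is a convex combination of $\beta$-smooth functions, and $\nabla G^{(k)}(\omega)=y+(1-p)z$. Smoothness and $\|v+\bar\xi\|^2\le2\|v\|^2+2\|\bar\xi\|^2$ give

$$\mathbb E\,G^{(k)}(\omega^{(k+1)})\le G^{(k)}(\omega)+\gamma\,\mathbb E\Big[-\langle y+(1-p)z,v\rangle+\frac p2\|v\|^2\Big]+\beta\gamma^2S_k.\tag{10}$$

The negative term in (9) absorbs the mismatch $z$, because

$$-\frac12\|z\|^2-(1-p)\langle z,v\rangle+\frac p2\|v\|^2\le\frac{(1-p)^2+p}2\|v\|^2\le\frac12\|v\|^2 .$$

Also, $-\langle y,v\rangle+\frac12\|v\|^2=\frac12\|v-y\|^2-\frac12\|y\|^2$. Combining (9), (10) and Lemma 1, we obtain

$$\mathbb E\,G^{(k)}(\omega^{(k+1)})\le G^{(k-1)}(\omega^{(k)})+p_k\rho_k-\frac{(1-\lambda)\gamma_k}2\|y\|^2+\beta\gamma_k^2S_k+\frac{\gamma_k}2E_k .$$

Take total expectations and sum over $k$. The values of $G$ telescope, which proves (2). Dividing by $\gamma K$ gives (3). ∎

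## Appendix B: Proofs of Proposition 1 and Corollaries 1 and 2

*Proposition 1.* We have $\rho_0=0$ and

$$F^{(k)}-G^{(k)}=(1-p_k)\big(F^{(k)}-G^{(k-1)}\big)\le(1-p_k)\rho_k.\tag{11}$$

Hence $\rho_k\le\delta_k+(1-p_{k-1})\rho_{k-1}$ for $k\ge1$. Summing gives

$$\sum_{k\in\mathcal K}p_k\rho_k+(1-p_{K-1})\rho_{K-1}\le\sum_{k=1}^{K-1}\delta_k .$$

By (11), $-\inf G^{(K-1)}\le-\inf F^{(K-1)}+(1-p_{K-1})\rho_{K-1}$. These two inequalities prove (a).

For (b), unrolling Definition 1 gives $G^{(k-1)}=\mathbb E\,F^{((k-T_p)_+)}$. Apply the drift bound inside the expectation. ∎

*Corollary 1.* We have $e_c(e_c-1)\le Q_k$. For $L\ge2$, we also have $H_c(H_c-1)\le L^2e_{\max}^2\le2Q_k$, while for $L=1$ we have $H_c=e_c$. Thus $R_k\le Q_k(\hat\zeta+1)\le2Q_k\hat\zeta$, and (4) gives $\eta_k^2\beta^2R_k\zeta_1^{\mathsf{Glob}}\le\Lambda/4$.

The same bound on $R_k$, together with $\frac{e_c-1}2+a_n(L-1)e_c\le H_c-1$, gives $E_k\le\frac38E_k^{\mathsf{old}}$. Proposition 1(a) gives $V\le V^{\mathsf{old}}$. ∎

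*Corollary 2.* Here $p=1/\tau$. Monotonicity and subadditivity give $\mu(t)\le(1+t/\tau)\mu(\tau)$. By Proposition 1(b), $\rho_k\le\mathbb E\mu(T_p)\le2\mu(\tau)$. Since $G^{(K-1)}\ge0$, inequality (3) yields

$$\frac{1-\lambda}K\sum_k\mathbb E\|\nabla F^{(k)}(\omega^{(k)})\|^2\le\frac{4\beta\Gamma\tau}K+8\beta\mu(\tau)+\frac S\tau+\max_kE_k.\tag{12}$$

The boosting coefficient of [1] is at least one, so $\eta_k\beta\le1/(2\tau)$. Hence $E_k=O(\tau^{-2})$, and $\lambda=\frac14$ is admissible for large $\tau$. ∎

## Appendix C: Proof of Theorem 2

### A. Useful Lemma

The next lemma hides an independent parameter in each group of rounds, as in [6]. It uses an oracle that is only rarely informative, as in [15].

**Lemma 2** (Hard Instances). *Take disjoint groups $B\subseteq\mathcal K$, amplitudes $r_B>0$, weights $t_k\in[0,1]$ and offsets $o_k\in\mathbb R$. Given functions $h_B:\mathbb R\to[0,1]$, set $F^{(k)}=o_k+t_kr_Bh_B$ for $k\in B$, and $F^{(k)}=o_k$ for $k$ in no group. Suppose that (6) holds for every choice of the $h_B$. Then, with $Y_B=\frac12\beta r_B\sum_{k\in B}t_k^2$,*

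$$\mathcal M(d)\ge\frac14\sum_B\min\{Y_B,S\}.$$

*If all groups are singletons, then $\mathcal M(d)\ge\frac12\sum_BY_B$.*

*Proof.* Give every satellite the loss $F^{(k)}$, so that Assumption 2 holds. Choose independent uniform phases $\theta_B\in[0,2\pi)$ and let

$$h_B(x)=\tfrac12\big[1+\cos\big(x\sqrt{2\beta/r_B}+\theta_B\big)\big].$$

Each $F^{(k)}$ is then $\beta$-smooth. For $k\in B$, put $y_k=\frac12\beta r_Bt_k^2$. For each fixed $x$, the quantity $|\nabla F^{(k)}(x)|^2$ is at most $y_k$ and has mean $y_k/2$ over $\theta_B$.

If $F^{(k)}$ is constant, the oracle returns zero. Otherwise, each query uses an independent coin with success probability $q_k=\min\{1,y_k/s^2\}$, where $q_k=1$ if $s=0$. The oracle returns $\nabla F^{(k)}(x)/q_k$ on success and zero on failure. It is unbiased and has variance at most $s^2$. Toss all $NH$ coins of each round in advance.

For $k\in B$, let $A_k$ be the event that all coins of the earlier rounds in $B$ fail. This event depends only on the coins. On $A_k$, the model $\omega^{(k)}$ is a function of the coins, the method's randomness and the phases other than $\theta_B$. Thus

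$$\mathbb E|\nabla F^{(k)}(\omega^{(k)})|^2\ge\tfrac12y_k\Pr(A_k).$$

For singletons $\Pr(A_k)=1$, which gives the second bound. The first bound is trivial if $S=0$. If $S>0$, a union bound gives $\Pr(A_k)\ge\big(1-\sum_{j\in B,\,j<k}y_j/S\big)_+$. The rounds in $B$ therefore contribute at least

$$\frac12\int_0^{Y_B}(1-u/S)_+\,du\ge\frac14\min\{Y_B,S\}.$$

These bounds hold on average over the phases. For each method, they therefore hold for some fixed choice of phases. ∎

### B. Upper and Lower Bounds

By (7), staying at $\omega^{\mathsf{init}}$ costs at most $2\beta\Gamma$ per round. Together with (12) as $\eta\to0$, this gives $\mathcal M(d)\le8K\mathcal R$.

For the lower bound, fix $\tau\in\{1,\dots,K\}$. Take as groups the first $m=\lfloor K/\tau\rfloor\ge K/(2\tau)$ consecutive blocks of length $\tau$. The remaining rounds have loss zero. We use two constructions, each with a common amplitude $r$.

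*(i) Staircase.* Let $r=\Gamma/m\ge\Gamma\tau/K$. In block $i\in\{1,\dots,m\}$, let $t_k=1$ and $o_k=(m-i)r$. The losses take values in $[0,\Gamma]$ and are pointwise nonincreasing in $k$, so (6) holds. Here $Y_B=\tau\beta r/2$.

*(ii) Pulses.* Let $r=\min\{\Gamma,\mu(\tau)\}$, and omit this construction if $r=0$. In the $i$-th round of each block, let $o_k=0$ and

$$t_kr=\min\big\{r,\ \mu(\min\{i,\tau+1-i\})\big\}.$$

If $j$ and $k$ lie in the same block, then $|t_k-t_j|r\le\mu(|k-j|)$ by monotonicity and subadditivity. Otherwise, both losses take values in $[0,\mu(|k-j|)]$. So (6) holds, even with the two-sided bound $|F^{(k)}-F^{(j)}|\le\mu(|k-j|)$.

At least half of the rounds of a block satisfy $\min\{i,\tau+1-i\}\ge\tau/4$. For these rounds, subadditivity gives $t_k\ge\frac14$. Hence $Y_B\ge\tau\beta r/64$.

Put $\psi(\tau)=\beta\Gamma\tau/K+\beta\mu(\tau)$. In at least one of the constructions, $\beta r\ge\frac12\min\{\beta\Gamma,\psi(\tau)\}$. Lemma 2 gives

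$$\mathcal M(d)/K\ge2^{-10}\min\{\beta\Gamma,\ \psi(\tau),\ S/\tau\}.\tag{13}$$

For $\tau=1$, the groups are singletons with $t_k=1$, so we also have $\mathcal M(d)/K\ge\frac18\min\{\beta\Gamma,\psi(1)\}$.

Now let $\tau\le K$ be the least positive integer with $\psi(\tau)\ge S/\tau$.

- If there is none, then $S/K>\psi(K)\ge\beta\Gamma\ge\mathcal R$. Apply (13) with $\tau=K$.
- If $\tau=1$, then $\mathcal R\le\min\{\beta\Gamma,2\psi(1)\}$. Apply the singleton bound.
- If $\tau>1$, then $\psi(\tau-1)+S/(\tau-1)<2S/(\tau-1)\le4S/\tau$. Thus $\mathcal R\le\min\{\beta\Gamma,4S/\tau\}$. Apply (13).

In each case $\mathcal M(d)/K\ge2^{-12}\mathcal R$. ∎

## Appendix D: Proof of Theorem 3

Write $\mathcal M$, $\mathcal U$ and $W$ for the three quantities evaluated at $d$.

### A. Upper Bounds

Apply Theorem 1 and Proposition 1(b) to the rounds of one path, with $\gamma=p/(2\beta)$. As $\eta\to0$, the resulting bound on their total error tends to

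$$\frac{4\beta\Gamma}p+4\beta\sum_{i=1}^{m-1}\mathbb E\,d\big(k_{(i-T_p)_+},k_i\big)+mpS .$$

For $m\ge2$ and the minimizing $p$, this is at most $4\operatorname{cost}(P)$. For $m=1$, inequality (7) bounds the error by $2\beta\Gamma=2\operatorname{cost}(P)$. Hence $\mathcal M\le4\mathcal U$. If $S=0$, the choice $p=1$ gives $\mathcal U\le\beta W$.

### B. Lower Bound by Flow Duality

We show that, for every $S\ge0$,

$$\mathcal M\ge\beta W/4.\tag{14}$$

Consider minimizing $\sum_Px_P[\Gamma+\operatorname{len}(P)]$ subject to $x\ge0$ and $\sum_{P\ni k}x_P\ge1$ for every $k$. This is a minimum-cost flow problem in an acyclic network, with a unit lower bound on the flow through each round. A minimum-cost flow problem with integral bounds and a finite optimum has an integral optimal flow [16]. That flow decomposes into paths that together visit every round. By the triangle inequality, deleting repeated visits does not increase the cost. So the value of the program is $W$.

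Linear programming duality now gives numbers $r_k\ge0$ with

$$\sum_kr_k=W,\qquad\sum_{k\in P}r_k\le\Gamma+\operatorname{len}(P)\quad\text{for every path }P.$$

Let $\phi_k$ be the maximum of $\sum_{j\in P}r_j-\operatorname{len}(P)$ over the paths ending at $k$. Then $r_k\le\phi_k\le\Gamma$, and $\phi_k\ge\phi_j+r_k-d(j,k)$ for $j<k$.

For any functions $h_k$ with values in $[0,1]$, the losses $F^{(k)}=\Gamma-\phi_k+r_kh_k$ take values in $[0,\Gamma]$. For $j<k$, they satisfy

$$F^{(k)}-F^{(j)}\le\phi_j-\phi_k+r_k\le d(j,k).$$

Lemma 2, with one singleton group for each $r_k>0$, proves (14). This completes the case $S=0$.

### C. Every Set of Rounds Contains a Cheap Path

By the preceding bounds, $0<\mathcal M<\infty$. Let $\kappa=\log_2K$.

**Lemma 3.** *Every nonempty $U\subseteq\mathcal K$ contains a path $P$ with*

$$\frac{\operatorname{cost}(P)}{|P|}\le50(12\kappa+5)\frac{\mathcal M}{|U|}.$$

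*Proof.* Define $r$ by $\beta r=50\mathcal M/|U|$. We need a path whose cost per round is at most $(12\kappa+5)\beta r$.

If $r\ge\Gamma$, a single round suffices. If $\beta r\ge S$, restrict a cover attaining $W$ to $U$ and use $p=1$. By the triangle inequality and (14), the total cost is at most $\beta W+S|U|\le2\beta r|U|$, so one of its paths suffices. We may therefore assume that $r<\Gamma$ and $p:=\beta r/S<1$.

*Step 1: Separated cells.* We use ball growing [17]. Start with $X=U$. Pick $x\in X$ and let $X_i=\{k\in X:d(x,k)\le3ri\}$. Take the least $i\ge0$ with $|X_{i+1}|\le2|X_i|$. Then $|X_i|\ge2^i$, so $i\le\kappa$. Declare $X_i$ a *cell* with center $x$, delete $X_{i+1}$ from $X$, and repeat until $X$ is empty.

Each cell lies within $3\kappa r$ of its center, and distinct cells are more than $3r$ apart. Their union $U'$ satisfies $|U'|\ge|U|/2$. For each cell $C$, define its *neighborhood* $C^+=\{k\in\mathcal K:d(k,C)\le r\}$. Distinct neighborhoods are more than $r$ apart.

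Let $\tilde d(j,k)=0$ if $j$ and $k$ lie in the same neighborhood, and $\tilde d(j,k)=d(j,k)$ otherwise. Let $\widetilde{\operatorname{len}}$ denote the length of a path under $\tilde d$, and set

$$\phi_k=\max\big\{pr\,|P\cap U'|-\widetilde{\operatorname{len}}(P):\ P\subseteq\mathcal K\text{ is a path ending at }k\big\}\ge0 .$$

*Step 2: Some $\phi_k$ exceeds $\Gamma$.* Suppose not. Then $z_k=\Gamma-\phi_k\in[0,\Gamma]$, and

$$z_k\le z_j+\tilde d(j,k)-pr\,\mathbf 1\{k\in U'\}\qquad(j<k).\tag{15}$$

As groups, take the nonempty sets $B=\{k\in C^+:\lfloor z_k/r\rfloor=i\}$, where $C$ is a cell and $i$ is an integer. Let $t_k=(1-d(k,U')/r)_+$. These weights equal one on $U'$, vanish outside the neighborhoods, and satisfy $r|t_j-t_k|\le d(j,k)$.

Put $Z_k=r\lfloor z_k/r\rfloor+rh_B$ for $k\in B$, and $Z_k=z_k$ for $k$ in no group. Then $|Z_k-z_k|\le r$. Define

$$F^{(k)}=\tfrac13\big[(1-t_k)z_k+t_kZ_k\big].$$

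These losses have the form required by Lemma 2, with $r_B=r/3$. They take values in $[0,(\Gamma+r)/3]\subseteq[0,\Gamma]$. To verify the drift bound, let $j<k$.

- Suppose that $j$ and $k$ lie in the same neighborhood. Then $z_k\le z_j$ by (15). Either both rounds are in the same group, or $\lfloor z_k/r\rfloor\le\lfloor z_j/r\rfloor-1$. In both cases $Z_k\le Z_j$. Hence
$$3\big(F^{(k)}-F^{(j)}\big)\le(t_k-t_j)(Z_j-z_j)\le d(j,k).$$
- Otherwise, either $d(j,k)>r$ or one of $t_j,t_k$ is zero. In both cases $r(t_j+t_k)\le2d(j,k)$. Hence
$$3\big(F^{(k)}-F^{(j)}\big)\le z_k-z_j+r(t_j+t_k)\le3d(j,k).$$

So (6) holds. Let $n_B=|B\cap U'|$. By (15), $z$ falls by at least $pr$ between successive rounds of $B\cap U'$, while it stays in an interval of length $r$. Thus $n_B\le1+1/p\le2/p$, and so $\beta rn_B/6\le S$. We also have $Y_B\ge\beta rn_B/6$. Lemma 2 gives

$$\mathcal M\ge\frac{\beta r|U'|}{24}\ge\frac{\beta r|U|}{48}=\frac{50}{48}\mathcal M,$$

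which is a contradiction.

*Step 3: Extracting the path.* By Step 2, there is a path $P^*$ such that $P=P^*\cap U'=\{k_0<\dots<k_{m-1}\}$ satisfies

$$mpr>\Gamma+\widetilde{\operatorname{len}}(P^*).\tag{16}$$

In particular, $m\ge1$. For $k\in C^+$, let $\pi(k)$ be the center of $C$.

Consider the subsequence of rounds of $P^*$ that lie in some neighborhood, and let $j<k$ be consecutive in it. If they lie in the same neighborhood, then $\pi(j)=\pi(k)$. Otherwise, $\tilde d=d$ on every edge of $P^*$ between them. That part of $P^*$ then has $\tilde d$-length at least $d(j,k)>r$, and

$$d(\pi(j),\pi(k))\le d(j,k)+2(3\kappa+1)r\le(6\kappa+3)\,d(j,k).$$

Summing, and using the triangle inequality to pass to $P$, we obtain

$$\sum_{i=1}^{m-1}d\big(\pi(k_{i-1}),\pi(k_i)\big)\le(6\kappa+3)\,\widetilde{\operatorname{len}}(P^*).$$

Fix $t\ge1$. We bound $d(k_{(i-t)_+},k_i)$ by moving both endpoints to their centers, at total cost at most $6\kappa r$, and then following the centers along $P$. As $i$ varies, each step between centers is used at most $t$ times. Since $\mathbb ET_p=1/p$,

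$$\sum_{i=1}^{m-1}\mathbb E\,d\big(k_{(i-T_p)_+},k_i\big)\le6\kappa rm+\frac{6\kappa+3}p\,\widetilde{\operatorname{len}}(P^*).$$

By (16), both $\Gamma/p$ and $\widetilde{\operatorname{len}}(P^*)/p$ are less than $mr$. Since $pS=\beta r$, we conclude that $\operatorname{cost}(P)\le(12\kappa+5)\beta rm$. ∎

### D. Completing the Cover

We follow the greedy argument of [18]. Start with $U=\mathcal K$, and repeatedly remove a path given by Lemma 3. This produces a path cover. A path of $m$ rounds that is removed while $u$ rounds remain costs at most

$$50(12\kappa+5)\mathcal M\,\frac mu\le50(12\kappa+5)\mathcal M\sum_{i=u-m+1}^{u}\frac1i .$$

Since $\sum_{i=1}^K1/i\le1+\kappa$, summing over the paths gives

$$\mathcal U\le600(1+\kappa)^2\mathcal M=600\log_2^2(2K)\,\mathcal M.\qquad∎$$
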